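\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\title[Variational integrators and singular optimal control]{Nonresonant variational integrators and the singular optimal control of mechanical systems}
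\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Direct methods often return oscillating controls along singular arcs. We determine which partitioned Runge-Kutta methods, with positive weights and one control per stage, are free from this defect on nonlinear mechanical systems with control-affine forces. Consider the problems with free final state and a polytope of controls whose optimal control is unique and consists of bang arcs and of interior singular arcs satisfying the strengthened generalized Legendre-Clebsch condition. Discrete minimizers with bounded states converge in $L^1$ on all these problems if and only if the method is variational, satisfies a determinant condition that we call nonresonance, and meets two explicit stage conditions. The Radau variational integrators qualify for every number of stages. The Gauss and Lobatto ones do not, and neither does any unpartitioned method. We also treat unbounded forces, with data of quadratic growth and a cost that is coercive in the momentum and independent of the control. There, a nonresonant method gives the right optimal value on every problem if and only if it is variational.
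\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A direct method turns an optimal control problem into a nonlinear program, and its first ingredient is an integrator for the dynamics. For mechanical systems, Ober-Bl\"obaum, Junge and Marsden \cite{OJM} proposed to use variational integrators, which derive from a discrete Lagrange-d'Alembert principle \cite{MW}. Campos, Ober-Bl\"obaum and Tr\'elat \cite{COT} studied two families of high order, the symplectic partitioned Runge-Kutta (spRK) and the symplectic Galerkin (sG) methods. For costs that are coercive in the control they gave a convergence theorem, with weak convergence of the controls. They also showed that discretization and dualization commute for sG, as they do for spRK. They left open final constraints, abnormal extremals, and bang and singular arcs, for which they expected a general conjugate point theory to be necessary.

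These results do not show that anything is lost with an integrator that is not variational. Under coercivity, ordinary Runge-Kutta methods converge at high order as soon as they satisfy some additional order conditions \cite{BLV,Ha,SS}. For the integration of Pontryagin's Hamiltonian system, Chyba, Hairer and Vilmart \cite{CHV} observed an advantage of symplectic methods only in special situations. Is there, then, a convergence property of the direct method for which a variational integrator is needed? We show that there is, and that it appears when coercivity in the control is dropped.

Without coercivity the optimal control may contain singular arcs, where direct methods are known to \emph{ring}: the computed control oscillates on the scale of the mesh \cite{NK,PR}. The remedies in use add a regularization, replace collocation by a penalty on the residual \cite{NK}, or impose the sequence of arcs and the singular conditions explicitly \cite{CR}. The closest convergence results for unregularized schemes concern methods of first order. Felgenhauer \cite{Fe} proved order one in $L^1$ for bang-singular-bang controls of semilinear problems under second order conditions. Alt, Felgenhauer and Seydenschwanz \cite{AFS} obtained H\"older estimates for Euler's method under a growth condition on the cost.

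We consider partitioned Runge-Kutta methods with matrices $A$ for the position and $\bar A$ for the momentum, common positive weights $b$, and, as in \cite{COT,Ha,OJM}, an independent control at each stage. With $e=(1,\dots,1)^T$, we call the method \emph{nonresonant} if
\[ |\det\bar A|\neq|\det(\bar A-eb^T)|\,. \]
For a variational method this says that $|\det A|\neq|\det\bar A|$. We obtain two characterizations, collected in Theorem~\ref{thm:main}.
\begin{enumerate}
\item \emph{Singular arcs.} A method recovers singular controls, in the sense described in the abstract (Definition~\ref{def:recover}), if and only if it is variational, is nonresonant and satisfies the stage conditions (S) below. For such methods the controls converge uniformly inside each arc. On a singular arc, the $s$-stage Radau variational integrator follows an exact extremal to order $\max(1,s-1)$. These two facts hold for any convergent sequence of discrete extremals, also with final constraints and in the abnormal case, and no conjugate point condition enters (Theorem~\ref{thm:arcs}).
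\item \emph{Unbounded forces.} Let the forces be unconstrained, the data of quadratic growth, and the cost coercive in the momentum and independent of the control. Nonresonant variational integrators give the right optimal value in the limit (Theorem~\ref{thm:values}). Every other nonresonant method, for instance Radau IIA or the classical method of order four, stays a fixed amount below it on some problem.
\end{enumerate}

Several ideas are borrowed. The control is eliminated by an integration by parts in the spirit of Goh \cite{Go} (see \cite{ABDL}), and its discrete version is the classical identity behind symplecticity \cite{HLW,SS}. The link between singular arcs and differential-algebraic equations of high index is well known \cite{LB}, as is the role of the stability function at infinity for such equations \cite{HLR}. The proof of Theorem~\ref{thm:arcs} is a discrete form of the local energy method for free boundary problems \cite{ADS}. The Radau pairs themselves are not new; see \cite{COT,Sun}.

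Section~\ref{sec:ocp} states the problem and Section~\ref{sec:discrete} its discretization. The optimal values are analyzed in Section~\ref{sec:values} and the controls in Section~\ref{sec:arcs}. Section~\ref{sec:nec} shows that the conditions on the method are necessary, and Section~\ref{sec:concl} lists what remains open.

\section{Optimal control for mechanical systems}\label{sec:ocp}

\subsection{Lagrangian dynamics}
Let $L(q,\dot q)$ be a Lagrangian on $\bbR^n\times\bbR^n$ with invertible Legendre transform, subject to a force $F_0(q,\dot q)+G(q)u$ with $u\in\bbR^m$. The system may be underactuated. In terms of the momentum $p=\partial L/\partial\dot q$, the forced Euler-Lagrange equations are
\begin{equation}\label{eq:sys}
\dot q=f(q,p)\,,\qquad \dot p=g(q,p)+G(q)u\,,\qquad (q(0),p(0))=(q^0,p^0)\,.
\end{equation}
Only this form of the equations will be used. All data are $C^\infty$. The letter $K$, and the constants implied by $\lesssim$ and $O(\cdot)$, are independent of the time step and may change from line to line.

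\subsection{Optimal control problem}
The control set $\Omega$ is either $\bbR^m$ or a compact convex polytope.

\begin{problem}\label{prob:ocp}
Minimize
\[ J(u)=\int_0^T\big(C(q,p)+\ell(q)\cdot u\big)\dt+\Phi(q(T),p(T)) \]
over the \emph{admissible} controls. These are the $u\in L^\infty([0,T],\Omega)$ for which the solution of \eqref{eq:sys} exists on $[0,T]$ and satisfies the final constraint $\Xi(q(T),p(T))=0$, if there is one. The infimum is denoted by $J^*$.
\end{problem}

The Hamiltonian of the problem is $\calH=H_0+u\cdot\sigma$, where
\[ H_0=\rho_0C+\lambda\cdot f+\psi\cdot g\,,\qquad \sigma=G(q)^T\psi+\rho_0\ell(q)\,. \]
We group the variables as $z=(X,Y)$ with $X=(q,\psi,\rho_0)$ and $Y=(p,\lambda)$. The switching function $\sigma$ depends on $X$ alone, and the Minimum Principle reads
\begin{equation}\label{eq:pmp}
\dot X=\sff(z)\,,\qquad\dot Y=\sfg(z)+\sfG(X)u\,,\qquad u\in\argmin_{v\in\Omega}\,\sigma(X)\cdot v\,,
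\end{equation}
with $\sff=(f,-\nabla_pH_0,0)$, $\sfg=(g,-\nabla_qH_0)$ and $\sfG u=(Gu,-\nabla_q(\sigma\cdot u))$. An \emph{extremal} is a solution of \eqref{eq:pmp} that satisfies the initial and final constraints and
\begin{equation}\label{eq:transv}
(\lambda,\psi)(T)=\rho_0\nabla\Phi+D\Xi^T\nu\,,\qquad\rho_0\geq0\,,\qquad\rho_0+|\nu|=1\,.
\end{equation}
It is \emph{abnormal} if $\rho_0=0$. Without final constraint, $\nu$ is absent and $\rho_0=1$.

\subsection{Singular arcs}\label{sec:sing}
Along \eqref{eq:pmp} we have $\dot\sigma=\tau(z)$, where $\tau=D\sigma\,\sff$. The coefficient of $u$ in $\dot\tau$ is $-R(z)$, where
\begin{equation}\label{eq:R}
R=-D\sigma\,\partial_Y\sff\,\sfG=G^T\partial_p^2H_0\,G-\partial_q\sigma\,\partial_pf\,G-(\partial_q\sigma\,\partial_pf\,G)^T
\end{equation}
is symmetric.

\begin{definition}
Let $\Omega$ be a polytope. An open interval $I$ is a \emph{regular arc} of an extremal $(\bar z,\bar u)$ if
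\begin{enumerate}
\item the face $F$ of $\Omega$ on which $v\mapsto\sigma(\bar X(t))\cdot v$ is minimal is the same for all $t\in I$;
\item $\bar u$ is continuous on $I$, with values in the relative interior of $F$;
\item $R(\bar z(t))$ is positive definite on the direction space of $F$ for all $t\in I$.
\end{enumerate}
The arc is \emph{bang} if $F$ is a vertex, and \emph{singular} otherwise.
\end{definition}

Condition (3) is the strengthened generalized Legendre-Clebsch condition for arcs of order one \cite{Go}. On a singular arc, write $F=u_0+E\Omega'$ with $E$ injective and $\Omega'$ of nonempty interior. Replacing $(g,C,G,\ell)$ by $(g+Gu_0,\,C+\ell\cdot u_0,\,GE,\,E^T\ell)$ changes $\sigma$ into $E^T\sigma$ and $R$ into $E^TRE$. Thus, as long as the controls stay in $F$, we may assume that $F=\Omega$ has nonempty interior, and that $\sigma=\tau=0$ and $R>0$ along the arc. Near the arc, the relation
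\[ \dot\tau=-R(z)\big(u-u_*(z)\big) \]
then defines a smooth feedback $u_*$, and $\bar u=u_*(\bar z)$. Let $Z^t$ be the local flow of the differential equations in \eqref{eq:pmp} with $u=u_*(z)$. For every $z$ near the arc,
\begin{equation}\label{eq:flow}
\tau(Z^tz)=\tau(z)\,,\qquad\sigma(Z^tz)=\sigma(z)+t\,\tau(z)\,.
\end{equation}

\section{Discretization}\label{sec:discrete}

\subsection{Partitioned Runge-Kutta methods}
A \emph{method} is a triple $(A,\bar A,b)$ of two real $s\times s$ matrices and weights $b_i>0$ with $\sum_ib_i=1$. It is \emph{unpartitioned} if $A=\bar A$. Put $c=Ae$, $\bar c=\bar Ae$, $c^2=(c_i^2)_i$ and
\[ \Gamma=(\gamma_{ij})\,,\qquad\gamma_{ij}=b_ia_{ij}+b_j\bar a_{ji}-b_ib_j\,. \]
The three conditions on the method are the following.
\begin{itemize}
\item[(V)] \emph{Variational:} $\Gamma=0$.
\item[(N)] \emph{Nonresonant:} $|\det\bar A|\neq|\det(\bar A-eb^T)|$.
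\item[(S)] The vectors $\bar c-c$ and $\frac12c^2-Ac-(\frac12-b\cdot c)\,c$ are multiples of $e$.
\end{itemize}
Condition (V) is the relation that the discrete Lagrange-d'Alembert principle produces \cite{COT,MW}. If $\bar A$ is invertible, (N) says that the stability function of $(\bar A,b)$ does not have modulus one at infinity. Condition (S) is void for $s=1$. It also follows from the usual stage order conditions, for any $r\geq1$:
\begin{equation}\tag{S$_r$}
\sum_ja_{ij}c_j^{l-1}=\frac{c_i^l}l\,,\quad\sum_jb_jc_j^{l-1}=\frac1l\quad(1\le l\leq r+1)\,,\qquad\sum_j\bar a_{ij}c_j^{l-1}=\frac{c_i^l}l\quad(1\le l\leq r)\,.
\end{equation}
With $B=\operatorname{diag}(b)$, condition (V) reads $BA+\bar A^TB=bb^T$, and so it implies
\begin{equation}\label{eq:dets}
|\det(\bar A-eb^T)|=|\det A|\,,\qquad|\det(A-eb^T)|=|\det\bar A|\,.
\end{equation}
In particular, \emph{no unpartitioned method satisfies both} (V) \emph{and} (N).

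Conditions (V) and (N) will be used through two lemmas. In both, $x,y,\dot X_j,\dot Y_j$ are arbitrary vectors, and
\[ X_i=x+\sum_ja_{ij}\dot X_j\,,\quad x^+=x+\sum_jb_j\dot X_j\,,\quad Y_i=y+\sum_j\bar a_{ij}\dot Y_j\,,\quad y^+=y+\sum_jb_j\dot Y_j\,. \]

\begin{lemma}\label{lem:bil}
For every bilinear map $\calB$,
\[ \calB(x^+,y^+)-\calB(x,y)=\sum_ib_i\big(\calB(\dot X_i,Y_i)+\calB(X_i,\dot Y_i)\big)-\sum_{i,j}\gamma_{ij}\calB(\dot X_j,\dot Y_i)\,. \]
\end{lemma}

\begin{proof}
Expand the left-hand side. Substitute $y=Y_j-\sum_i\bar a_{ji}\dot Y_i$ in $\calB(\dot X_j,y)$, and $x=X_i-\sum_ja_{ij}\dot X_j$ in $\calB(x,\dot Y_i)$.
\end{proof}

\begin{lemma}\label{lem:nonres}
Under {\rm(N)} there are $\theta\in\bbR$ and $K>0$ such that, in any Euclidean space,
\[ \sum_ib_i|Y_i|^2+\theta\big(|y^+|^2-|y|^2\big)\geq K^{-1}\Big(|y|^2+\sum_j|\dot Y_j|^2\Big)\,. \]
\end{lemma}

\begin{proof}
It suffices to treat scalars. The maps $(y,\dot Y)\mapsto(y,Y)$ and $(y,\dot Y)\mapsto(y^+,Y)$ of $\bbR^{1+s}$ have determinants $\det\bar A$ and $\det(\bar A-eb^T)$. At least one is nonzero, so $\{Y=0\}$ is a line. By Cramer's rule, $(y,y^+)$ is proportional on this line to the pair of determinants. Hence $(y^+)^2-y^2$ is definite on the line. The form $\sum_ib_iY_i^2$ is nonnegative and vanishes only there. So the sum is positive definite for small $\theta$ of the appropriate sign.
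\end{proof}

\subsection{Variational integrators based on collocation}
The spRK methods of \cite{COT} start from nodes $0\leq c_1<\dots<c_s\leq1$ with Lagrange polynomials $\phi_j$. One sets $a_{ij}=\int_0^{c_i}\phi_j$ and $b_j=\int_0^1\phi_j$, assumed positive, and determines $\bar A$ from (V).

\begin{proposition}\label{prop:coll}
Such a method satisfies {\rm(N)} if and only if $\prod_ic_i\neq\prod_i(1-c_i)$. It satisfies {\rm(S$_r$)} if $1\leq r\leq s-1$ and the quadrature $(c_i,b_i)$ is exact up to degree $s+r-1$.
\end{proposition}

\begin{proof}
The matrix $A$ maps the nodal values of $lt^{l-1}$ to those of $t^l$, for $l=1,\dots,s$. Hence $\det A=\prod_ic_i/s!$. The matrix $A-eb^T$ does the same with $t-1$ in place of $t$, so $\det(A-eb^T)=\prod_i(c_i-1)/s!$. The first claim follows from \eqref{eq:dets}.

The conditions of (S$_r$) on $A$ and $b$ hold by interpolation. For $l\leq r$, exactness and an integration by parts give
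\[ \sum_jb_jc_j^{l-1}a_{ji}=\int_0^1t^{l-1}\Big(\int_0^t\phi_i\Big)\dt=\frac1l\Big(b_i-\int_0^1t^l\phi_i\dt\Big)=\frac{b_i(1-c_i^l)}l\,. \]
It remains to use $\bar a_{ij}=b_j-b_ja_{ji}/b_i$.
\end{proof}

\begin{example}
Nodes that are symmetric about $1/2$, such as those of Gauss, Lobatto and Chebyshev, violate (N). The Radau nodes contain exactly one of $0$ and $1$, and their quadrature is exact up to degree $2s-2$. So the Radau spRK methods satisfy (V), (N) and (S) for all $s\geq1$, and (S$_{s-1}$) for $s\geq2$. For $s=1$ they are the symplectic Euler methods. For $s=2$ one of them is
\[ A=\begin{pmatrix}5/12&-1/12\\3/4&1/4\end{pmatrix},\qquad\bar A=\begin{pmatrix}1/3&0\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}3/4\\1/4\end{pmatrix}. \]
\end{example}

\subsection{Discrete optimal control problem}
Let $h=T/N$ and $t_k=kh$. We abbreviate $f_i^k=f(Q_i^k,P_i^k)$ and $g_i^k=g(Q_i^k,P_i^k)+G(Q_i^k)U_i^k$. Note that $g_i^k$ includes the control force.

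\begin{problem}\label{prob:docp}
Minimize
\[ J_h=h\sum_{k=0}^{N-1}\sum_ib_i\big(C(Q_i^k,P_i^k)+\ell(Q_i^k)\cdot U_i^k\big)+\Phi(q_N,p_N) \]
subject to $U_i^k\in\Omega$, to $(q_0,p_0)=(q^0,p^0)$, to the final constraint if there is one, and to
\begin{equation}\label{eq:scheme}
\begin{aligned}
Q_i^k&=q_k+h\sum_ja_{ij}f_j^k\,,&q_{k+1}&=q_k+h\sum_jb_jf_j^k\,,\\
P_i^k&=p_k+h\sum_j\bar a_{ij}g_j^k\,,&p_{k+1}&=p_k+h\sum_jb_jg_j^k\,.
\end{aligned}
\end{equation}
The infimum is denoted by $J_h^*$.
\end{problem}

Split $[t_k,t_{k+1}]$ into consecutive intervals $I_i^k$ of lengths $b_ih$, and let $u_h=U_i^k$ on $I_i^k$. A sequence of discrete trajectories with $h\to0$ is \emph{bounded} if $q_k,p_k,Q_i^k,P_i^k$ are bounded independently of $h$.

For every method, in the absence of a final constraint,
\begin{equation}\label{eq:limsup}
\limsup_{h\to0}J_h^*\leq J^*\,.
\end{equation}
Indeed, fix an admissible $u$ and let all $U_i^k$ equal its mean over $[t_k,t_{k+1}]$. Near the trajectory of $u$, the stage equations have a solution within $O(h)$ of $(q_k,p_k)$. The local error is $O(h^2)$, because the data are affine in $u$. By Gronwall's lemma, $J_h=J(u)+O(h)$.

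\section{Analysis of convergence of the optimal values}\label{sec:values}

In this section the forces are neither bounded nor penalized. Discrete controls of size $1/h$, changing from stage to stage, may then have a moderate cost, and convergence of the integrator for each fixed control says nothing about them. We assume the following.
\begin{itemize}
\item[(H1)] $\Omega=\bbR^m$, $\ell=0$, there is no final constraint, $G(q)$ is injective for all $q$, and an admissible control exists.
\item[(H2)] $|f|\lesssim1+|p|$ for all $(q,p)$. Locally uniformly in $q$, we have $|\partial_qf|\lesssim1+|p|$ and $|\partial_pf|\lesssim1$, and both $\chi=g$ and $\chi=C$ satisfy $|\chi|+|\partial_q\chi|\lesssim1+|p|^2$ and $|\partial_p\chi|\lesssim1+|p|$.
\item[(H3)] $C$ and $\Phi$ are bounded below by $K^{-1}|p|^2-K$.
\end{itemize}
Hypothesis (H2) holds if $L$ is kinetic minus potential energy with a uniformly positive mass matrix, and $F_0$ and $C$ are polynomials of degree at most two in the velocity.

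\begin{theorem}\label{thm:values}
Assume {\rm(H1)--(H3)}, {\rm(V)} and {\rm(N)}. For every $M$ there are $K,h_0>0$ with the following property. If $h\leq h_0$, then to every solution of \eqref{eq:scheme} starting at $(q^0,p^0)$ with $J_h\leq M$ there corresponds an admissible control $u$ whose trajectory satisfies
\[ |J(u)-J_h|+\max_k|q(t_k)-q_k|\leq Kh^{1/2}\,. \]
Consequently, $J_h^*\to J^*$ as $h\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: bounds.} By (H3), $h\sum_{k,i}b_i|P_i^k|^2+|p_N|^2\lesssim1$. Put
\[ \beta_k=1+|p_k|+\sum_i\big(|P_i^k|+h|g_i^k|\big)\,. \]
Apply Lemma~\ref{lem:nonres} with $y=p_k$ and $\dot Y_j=hg_j^k$, and sum over $k$. The terms in $\theta$ telescope, so
\begin{equation}\label{eq:beta}
\sum_kh\beta_k^2\lesssim1\,,\qquad\text{whence}\qquad h\beta_k\lesssim h^{1/2}\quad\text{and}\quad\sum_kh^2\beta_k^3\lesssim h^{1/2}\,.
\end{equation}
Both $q_{k+1}-q_k$ and $Q_i^k-q_k$ are $O(h\beta_k)$. Thus all positions are bounded, and the estimates of (H2) are uniform.

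\emph{Step 2: elimination of the control.} Let $\Pi(q)$ be the orthogonal projector onto the orthogonal complement of the range of $G(q)$. It is smooth by (H1). Put $\Pi^\perp=\mathrm{Id}-\Pi$ and $\pi_k=\Pi(q_k)p_k$. We have $\Pi(Q_i^k)g_i^k=(\Pi g)(Q_i^k,P_i^k)=O(\beta_k^2)$. Since $\Pi(q_k)-\Pi(Q_j^k)=O(h\beta_k)$, the stage equations give
\begin{equation}\label{eq:stagepi}
\Pi(q_k)P_i^k-\pi_k=O(h\beta_k^2)\,.
\end{equation}
Now apply Lemma~\ref{lem:bil} to $\calB(x,y)=(D\Pi(q_k)x)y$, with $x=0$, $\dot X_j=hf_j^k$, $y=p_k$ and $\dot Y_j=hg_j^k$. Add the identity $\Pi(q_k)(p_{k+1}-p_k)=h\sum_ib_i\Pi(q_k)g_i^k$. As $\Gamma=0$, Taylor's formula for $\Pi$ yields
\[ \pi_{k+1}-\pi_k=h\sum_ib_i\big(\Pi(Q_i^k)g_i^k+(D\Pi(Q_i^k)f_i^k)P_i^k\big)+O(h^2\beta_k^3)\,. \]
Let $\xi_k=(q_k,\pi_k,j_k)$, where $j_k$ is the discrete running cost accumulated up to $t_k$, and let
\[ \Theta(q,p)=\big(f,\ \Pi g+(D\Pi\,f)p,\ C\big)\,. \]
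This function obeys the same growth bounds as $g$. We have shown that
\[ \xi_{k+1}-\xi_k=h\sum_ib_i\Theta(Q_i^k,P_i^k)+\epsilon_k\,,\qquad|\epsilon_k|\lesssim h^2\beta_k^3\,, \]
and the $q$-component of $\epsilon_k$ is zero.

\emph{Step 3: a nearby solution of a reduced system.} For $\xi=(q,\pi,j)$, set $\calF(\xi,v)=\Theta(q,\pi+\Pi^\perp(q)v)$. For bounded $\xi$ we have $|\partial_\xi\calF|\lesssim1+|v|^2$ and $|\partial_v\calF|\lesssim1+|v|$. Let $v_h=P_i^k$ on $I_i^k$. Let $\tilde\xi$ be the continuous function with $\tilde\xi(t_k)=\xi_k$ and slope $\Theta(Q_i^k,P_i^k)+\epsilon_k/h$ on $I_i^k$. It is bounded, by \eqref{eq:beta}. On $I_i^k$, using \eqref{eq:stagepi},
\[ |\tilde q-Q_i^k|\lesssim h\beta_k\,,\qquad|\tilde\pi+\Pi^\perp(\tilde q)v_h-P_i^k|=|\tilde\pi-\Pi(\tilde q)P_i^k|\lesssim h\beta_k^2\lesssim1\,. \]
Hence $|\tilde\xi'-\calF(\tilde\xi,v_h)|\lesssim h\beta_k^3$ there, and this residual is $O(h^{1/2})$ in $L^1(0,T)$.

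Choose a smooth $v$ with $v(0)=p^0$, $v(T)=p_N$ and $\|v-v_h\|_{L^2}\leq h$. The residual with $v$ in place of $v_h$ is still $O(h^{1/2})$ in $L^1$. Within distance one of $\tilde\xi$, the Lipschitz constant of $\calF(\cdot,v(t))$ is bounded in $L^1(0,T)$. By Gronwall's lemma, for small $h$ the solution of $\dot\xi=\calF(\xi,v)$, $\xi(0)=\xi_0$, exists on $[0,T]$ and satisfies $|\xi-\tilde\xi|\lesssim h^{1/2}$.

\emph{Step 4: recovery of the control.} Put $p=\pi+\Pi^\perp(q)v$. Then $\dot q=f(q,p)$ and $\dot\pi=\Pi g+\dot\Pi p$. Differentiating $\Pi^2=\Pi$ gives $\Pi^\perp\dot\Pi=\dot\Pi\Pi$, so
\[ \frac{\mathrm d}{\mathrm dt}(\Pi^\perp\pi)=-\dot\Pi\pi+\dot\Pi\Pi p=-\dot\Pi\,\Pi^\perp\pi\,. \]
Since $\Pi^\perp\pi$ vanishes at $t=0$, it vanishes identically, and $\pi=\Pi p$. Differentiating this relation gives $\Pi(\dot p-g)=0$. Thus $\dot p=g+Gu$ for a smooth control $u$. Moreover $p(0)=p^0$, and $p(T)-p_N=\pi(T)-\Pi(q(T))p_N=O(h^{1/2})$. The estimate follows, since $J(u)=j(T)+\Phi(q(T),p(T))$. Together with \eqref{eq:limsup}, it gives $J_h^*\to J^*$.
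\end{proof}

\begin{remark}
Without (V), Step 2 leaves the term $h^2\sum\gamma_{ij}(D\Pi\,f_j^k)g_i^k$. It is negligible for bounded controls. For controls of size $1/h$ it acts as a force of order one in the unactuated directions. Section~\ref{sec:necV} exploits this term.
\end{remark}

\section{Convergence of the controls along singular arcs}\label{sec:arcs}

Throughout this section $\Omega$ is a polytope, a final constraint is allowed, and the method satisfies (V).

\subsection{Discrete extremals}
We recall why dualization and discretization commute for these methods \cite{OJM}. At a local minimizer of Problem~\ref{prob:docp}, apply the Fritz John rule, with each equation of \eqref{eq:scheme} written as right-hand side minus left-hand side. Let $\lambda_{k+1},\psi_{k+1}$ be the multipliers of the equations for $q_{k+1},p_{k+1}$, and $\xi_i^k,\eta_i^k$ those of the equations for $Q_i^k,P_i^k$. Put
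\[ \Lambda_j^k=\lambda_{k+1}+b_j^{-1}\sum_ia_{ij}\xi_i^k\,,\qquad\Psi_j^k=\psi_{k+1}+b_j^{-1}\sum_i\bar a_{ij}\eta_i^k\,, \]
and $z_j^k=(X_j^k,Y_j^k)$ with $X_j^k=(Q_j^k,\Psi_j^k,\rho_0)$ and $Y_j^k=(P_j^k,\Lambda_j^k)$. Stationarity in the states gives
\[ (\xi_j^k,\eta_j^k)=hb_j\nabla_{(q,p)}\calH(z_j^k,U_j^k)\,,\qquad(\lambda_k,\psi_k)=(\lambda_{k+1},\psi_{k+1})+\sum_j(\xi_j^k,\eta_j^k)\,, \]
where the second relation defines $(\lambda_0,\psi_0)$. By (V), these equations and \eqref{eq:scheme} combine into
\begin{equation}\label{eq:kkt}
\begin{gathered}
X_i^k=X_k+h\sum_ja_{ij}\sff(z_j^k)\,,\qquad Y_i^k=Y_k+h\sum_j\bar a_{ij}\big(\sfg(z_j^k)+\sfG(X_j^k)U_j^k\big)\,,\\
X_{k+1}=X_k+h\sum_jb_j\sff(z_j^k)\,,\qquad Y_{k+1}=Y_k+h\sum_jb_j\big(\sfg(z_j^k)+\sfG(X_j^k)U_j^k\big)\,,\\
U_i^k\in\argmin_{v\in\Omega}\,\sigma(X_i^k)\cdot v\,.
\end{gathered}
\end{equation}
The last line is the optimality condition for the controls. A \emph{discrete extremal} is a solution of \eqref{eq:kkt} with the boundary conditions of an extremal, including \eqref{eq:transv} at $k=N$. We write $z_k=(X_k,Y_k)$.

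\begin{proposition}\label{prop:compact}
In a bounded sequence of local minimizers of Problem~\ref{prob:docp}, all terms with small $h$ are discrete extremals. Every bounded sequence of discrete extremals has bounded costates, and has a subsequence for which $\max_k|z_k-\bar z(t_k)|\to0$ and $u_h\to\bar u$ weakly-$*$ in $L^\infty$, where $(\bar z,\bar u)$ is an extremal. If there is no final constraint and the terms are global minimizers, then $\bar u$ is optimal.
\end{proposition}

\begin{proof}
The backward recursion for the costates is linear in $(\lambda,\psi,\rho_0)$, with bounded coefficients. For small $h$ it is uniquely solvable, and all multipliers are $O(\rho_0+|\nu|)$ by Gronwall's lemma. Hence $(\rho_0,\nu)\neq0$ in the Fritz John rule, and we may normalize as in \eqref{eq:transv}.

The interpolants of $(z_k)$ are then uniformly Lipschitz, and $z_i^k=z_k+O(h)$. Extract a subsequence along which they converge uniformly, $\nu$ converges, and $u_h$ converges weakly-$*$. The dynamics, the cost and the integrated minimum condition are affine in the control, so they pass to the limit. The last claim follows from \eqref{eq:limsup}.
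\end{proof}

\subsection{One step near a singular arc}\label{sec:step}
Consider a bounded sequence of discrete extremals with $\max_k|z_k-\bar z(t_k)|\to0$. Let $I$ be a regular arc of the limit $(\bar z,\bar u)$, with face $F$, and let $I_1\subset I$ be a compact interval. On $I_1$, the function $v\mapsto\sigma(\bar X)\cdot v$ is larger at the vertices outside $F$ than on $F$, by a uniform margin. Therefore
\begin{equation}\label{eq:face}
U_i^k\in F\qquad\text{for $t_k\in I_1$ and small $h$.}
\end{equation}
If the arc is singular, we make the reduction of Section~\ref{sec:sing}. For $t_k\in I_1$ put $R_k=R(z_k)$ and
\begin{gather*}
x_k=\frac{\sigma(X_k)}{h^2}\,,\qquad y_k=\frac{\tau(z_k)}h\,,\qquad S_i=\frac{\sigma(X_i^k)}{h^2}\,,\\
V_i=U_i^k-u_*(Z^{c_ih}z_k)\,,\qquad\dot S_i=y_k-\sum_j\bar a_{ij}R_kV_j\,.
\end{gather*}
We omit the index $k$ on stage quantities and write $\|\cdot\|$ for the maximum over the stages. Note that $\|V\|$ is bounded. Let $(X',Y')$ be the vector field of the flow $Z^t$, and define the following smooth functions of $z$:
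\begin{gather*}
n_1=D^2\sigma(X',X')\,,\qquad n_2=D\sigma\,\partial_Y\sff\,Y'\,,\\
d_i=(\tfrac12c^2-Ac)_i\,n_1+\big(A(\bar c-c)\big)_i\,n_2\,,\qquad d_0=(\tfrac12-b\cdot c)\,n_1+b\cdot(\bar c-c)\,n_2\,.
\end{gather*}
Under (S$_r$), all of $d_0,\dots,d_s$ vanish.

\begin{lemma}\label{lem:step}
Let $r=1$, or let $r$ be any integer for which {\rm(S$_r$)} holds. With $\varepsilon_k=h^r+h\|V\|$,
\begin{equation}\label{eq:model}
\begin{aligned}
S_i&=x_k+\sum_ja_{ij}\dot S_j+d_i(z_k)+O(\varepsilon_k)\,,\\
x_{k+1}&=x_k+\sum_jb_j\dot S_j+d_0(z_k)+O(\varepsilon_k)\,,\\
y_{k+1}&=y_k-\sum_jb_jR_kV_j+O(\varepsilon_k)\,.
\end{aligned}
\end{equation}
Moreover, $|z_{k+1}-Z^hz_k|\lesssim h\|V\|+h^{r+1}$.
\end{lemma}

\begin{proof}
Coefficients without argument are evaluated at $z_k$. The end of the step is treated as an additional stage, with coefficients $b_j$ and node $1$.

Let $r=1$. Since $U_j=u_*(z_k)+V_j+O(h)$, equations \eqref{eq:kkt} give
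\begin{align*}
Y_i&=Y_k+h\Big(\bar c_iY'+\sum_j\bar a_{ij}\sfG V_j\Big)+O(h^2)\,,\\
X_i&=X_k+hc_iX'+h^2\Big((Ac)_i\,\partial_X\sff\,X'+(A\bar c)_i\,\partial_Y\sff\,Y'+\sum_j(A\bar A)_{ij}\,\partial_Y\sff\,\sfG V_j\Big)+O(h^3)\,.
\end{align*}
By \eqref{eq:flow}, $\sigma$ has zero second derivative along $Z^t$, that is, $D\sigma\,\partial_X\sff\,X'=-n_1-n_2$. Insert the expansions into $\sigma$ and $\tau$, and use \eqref{eq:R} and $c=Ae$. This gives \eqref{eq:model}. The bound on $z_{k+1}-Z^hz_k$ is read off from the first order terms.

Now assume (S$_r$). The points $Z^{c_ih}z_k$, with the controls $u_*(Z^{c_ih}z_k)$, satisfy the stage equations in \eqref{eq:kkt} up to $O(h^{r+2})$ for $X$ and $O(h^{r+1})$ for $Y$. Let $(\Delta X_i,\Delta Y_i)=z_i^k-Z^{c_ih}z_k$. Subtracting the equations gives first $\|\Delta X\|+\|\Delta Y\|\lesssim h\|V\|+h^{r+1}$. Since $\sff$ does not contain the control, it then gives $\|\Delta X\|\lesssim h^2\|V\|+h^{r+2}$. All points lie within $O(h)$ of $z_k$, so one more substitution yields
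\[ \Delta Y_i=h\sum_j\bar a_{ij}\sfG V_j+O(h\varepsilon_k)\,,\qquad\Delta X_i=h^2\sum_j(A\bar A)_{ij}\,\partial_Y\sff\,\sfG V_j+O(h^2\varepsilon_k)\,. \]
Expand $\sigma$ and $\tau$ around the points $Z^{c_ih}z_k$ and $Z^hz_k$, where their values are given by \eqref{eq:flow}. This gives \eqref{eq:model} again.
\end{proof}

Thus, after scaling, the switching function obeys a perturbation of the method applied to a double integrator. What remains is to show that the minimum condition drives this system to rest.

\subsection{Uniform convergence inside the arcs}

\begin{theorem}\label{thm:arcs}
Assume {\rm(V)}, {\rm(N)} and {\rm(S)}. Let $r=1$, or let $r$ be any integer for which {\rm(S$_r$)} holds. Consider a bounded sequence of discrete extremals with $\max_k|z_k-\bar z(t_k)|\to0$, where $(\bar z,\bar u)$ is a normal or abnormal extremal. Let $I$ be a regular arc of $(\bar z,\bar u)$ and $I_0\subset I$ a compact interval. Then the following holds for small $h$ and all $t_k\in I_0$.
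\begin{enumerate}
\item If $I$ is bang, then $U_i^k=\bar u(t_k)$.
\item If $I$ is singular, then
\[ |z_k-z^h(t_k)|+|U_i^k-u^h(t_k+c_ih)|\leq Kh^r\,, \]
where $(z^h,u^h)$ is an exact solution of \eqref{eq:pmp} on a fixed neighborhood of $I_0$, and $(z^h,u^h)\to(\bar z,\bar u)$ uniformly there.
\end{enumerate}
In particular, $u_h\to\bar u$ uniformly on compact subsets of $I$.
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:face}. For the second, take a compact interval $I_1\subset I$ containing $I_0$ in its interior, and use the notation of Section~\ref{sec:step}.

\emph{Step 1: removal of the defects.} Under (S$_r$) the terms $d_i$ in \eqref{eq:model} are zero. Otherwise $r=1$, and (S) gives $d_i=\alpha n_1+c_id_0$ for a constant $\alpha$. In that case, redefine $x_k$ and $y_k$ by adding $\alpha n_1(z_k)$ and $d_0(z_k)$ to them, and redefine $\dot S_i$ accordingly. These corrections are bounded and change by $O(h)$ per step. So in both cases \eqref{eq:model} holds without the terms $d_i$. Since $\sigma=\tau=0$ along the arc,
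\begin{equation}\label{eq:small}
h^2|x_k|+h|y_k|\to0\qquad\text{uniformly for $t_k\in I_1$.}
\end{equation}

\emph{Step 2: an increasing quantity.} The points $u_*(Z^{c_ih}z_k)$ are centers of balls of a fixed radius $\delta>0$ contained in $\Omega$. Since $U_i^k$ minimizes $v\mapsto S_i\cdot v$ over $\Omega$,
\begin{equation}\label{eq:sign}
-S_i\cdot V_i\geq\delta|S_i|\,.
\end{equation}
Let $\langle v,v'\rangle_k=v\cdot R_k^{-1}v'$. These inner products are uniformly equivalent to the standard one. With $\theta$ from Lemma~\ref{lem:nonres}, put
\[ E_k=\langle x_k+\theta y_k,y_k\rangle_k\,,\qquad\omega_k=|y_k|+\|V\|\,,\qquad\calD_k=\|S\|+\omega_k^2\,. \]
Let $\tilde S_i,x^+,y^+$ denote the right-hand sides of \eqref{eq:model} without remainders. Lemma~\ref{lem:bil}, with $\dot X_j=\dot S_j$ and $\dot Y_j=-R_kV_j$, gives
\[ \langle x^+,y^+\rangle_k-\langle x_k,y_k\rangle_k=\sum_ib_i\big(\langle\dot S_i,\dot S_i\rangle_k-\tilde S_i\cdot V_i\big)\,. \]
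Combining this with Lemma~\ref{lem:nonres} and \eqref{eq:sign}, we get
\[ \langle x^++\theta y^+,y^+\rangle_k-E_k\geq K^{-1}\calD_k-K\varepsilon_k\omega_k\,. \]
From \eqref{eq:model} we also have
\begin{equation}\label{eq:sizes}
|x_k|+|x^+|+|x_{k+1}|\lesssim\|S\|+\omega_k+\varepsilon_k\,,\qquad|y_k|+|y^+|+|y_{k+1}|\lesssim\omega_k+\varepsilon_k\,.
\end{equation}
As $R_{k+1}-R_k=O(h)$, it follows that
\[ \big|E_{k+1}-\langle x^++\theta y^+,y^+\rangle_k\big|\lesssim\big(\varepsilon_k+h|y_{k+1}|\big)\|S\|+\varepsilon_k(\omega_k+\varepsilon_k)+h(\omega_k+\varepsilon_k)^2\,. \]
The factor of $\|S\|$ tends to zero, by \eqref{eq:small} and because $\varepsilon_k=O(h)$. In the other terms, use $\varepsilon_k\leq h^r+h\omega_k$ and Young's inequality. For small $h$ we obtain
\begin{equation}\label{eq:energy}
E_{k+1}-E_k\geq K^{-1}\calD_k-Kh^{2r}\,,\qquad|E_k|+|E_{k+1}|\leq K\big(\calD_k^{3/2}+\calD_k+h^{2r}\big)\,,
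\end{equation}
where the second inequality comes from \eqref{eq:sizes}. Both hold for all steps contained in $I_1$.

\emph{Step 3: this quantity is small inside the arc.} Let $M_k=\max(|E_k|,|E_{k+1}|)$. By \eqref{eq:energy}, there are constants $K_1,\delta_1>0$ such that, for small $h$,
\[ M_k\geq K_1h^{2r}\quad\Longrightarrow\quad E_{k+1}-E_k\geq\delta_1\min\big(M_k,M_k^{2/3}\big)\,. \]
Suppose that $E_k\geq K_1h^{2r}$ at a node in $I_0$ or within $h$ of it. From there on the sequence increases. As long as it is below $1$, it is multiplied by at least $1+\delta_1$ at each step, so it reaches $1$ after $O(|\log h|)$ steps. Afterwards its cube root increases by at least $(1+\delta_1)^{1/3}-1$ at each step. At least $K^{-1}h^{-1}$ steps remain in $I_1$, so the sequence reaches $K^{-1}h^{-3}$. This is impossible, because $h^3E_k\to0$ uniformly by \eqref{eq:small}. The same argument, run backwards in time, excludes $E_k\leq-K_1h^{2r}$.

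Hence $M_k\leq K_1h^{2r}$ for $t_k\in I_0$. Then \eqref{eq:energy} and \eqref{eq:sizes} give
\[ \calD_k\lesssim h^{2r}\,,\qquad\|V\|+|x_k|+|y_k|\lesssim h^r\qquad(t_k\in I_0)\,. \]

\emph{Step 4: the exact solution.} Undoing the scaling and the corrections of Step 1, we find $|\sigma(X_k)|+|\tau(z_k)|\lesssim h^r$ on $I_0$. The map $(\sigma,\tau)$ is a submersion along the arc, for fixed $\rho_0$. Indeed, its differential sends $(0,\sfG v)$ to $(0,-Rv)$, and sends $(\partial_Y\sff\,\sfG v,0)$ to a pair with first component $-Rv$. So at the first node $t_{k_0}$ of $I_0$ there is a point $\hat z$ with $\sigma=\tau=0$ and $|\hat z-z_{k_0}|\lesssim h^r$.

Put $z^h(t)=Z^{t-t_{k_0}}\hat z$ and $u^h=u_*(z^h)$. These converge to $\bar z$ and $\bar u$ by continuous dependence. By \eqref{eq:flow}, $\sigma$ vanishes along $z^h$. The margin used for \eqref{eq:face} then shows that \eqref{eq:pmp} holds for the original control set. By Lemma~\ref{lem:step}, $z_{k+1}-Z^hz_k=O(h^{r+1})$, so $z_k-z^h(t_k)=O(h^r)$. The estimate for the controls follows from $\|V\|\lesssim h^r$.
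\end{proof}

\begin{remark}
Proposition~\ref{prop:compact} and Theorem~\ref{thm:arcs} form a covector mapping principle for bang and singular arcs, of the kind asked for in \cite[Section 6]{COT}. Nothing is assumed about the junctions, the number of arcs or conjugate points. Two limitations should be kept in mind. With a final constraint, the existence of discrete extremals is a hypothesis. Also, $h^r$ measures the distance to a nearby exact solution; no rate is claimed for $z^h-\bar z$.
\end{remark}

\section{Characterization of the convergent methods}\label{sec:nec}

\begin{definition}\label{def:recover}
Consider the instances of Problem~\ref{prob:ocp} with a polytope $\Omega$, no final constraint, and a unique optimal control $\bar u$ whose regular arcs cover $[0,T]$ up to a null set. A method \emph{recovers singular controls} if, for each such instance, every bounded sequence of global minimizers of Problem~\ref{prob:docp} satisfies $u_h\to\bar u$ in $L^1$.
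\end{definition}

\begin{theorem}\label{thm:main}
Let $(A,\bar A,b)$ be a partitioned Runge-Kutta method with positive weights.
\begin{enumerate}
\item It recovers singular controls if and only if it satisfies {\rm(V)}, {\rm(N)} and {\rm(S)}.
\item Assume {\rm(N)}. Then $J_h^*\to J^*$ for all problems satisfying {\rm(H1)--(H3)} if and only if {\rm(V)} holds. If {\rm(V)} fails, then $\limsup J_h^*<J^*$ for one such problem.
\end{enumerate}
In particular, the Radau spRK methods recover singular controls. The spRK methods with symmetric nodes do not, and no unpartitioned method does.
\end{theorem}

Sufficiency in (2) is Theorem~\ref{thm:values}. For sufficiency in (1), Proposition~\ref{prop:compact} and uniqueness show that the whole sequence converges to the extremal of $\bar u$. Theorem~\ref{thm:arcs} and dominated convergence then give convergence in $L^1$. The last two sentences of the theorem follow from (1), Proposition~\ref{prop:coll} and \eqref{eq:dets}.

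We now prove necessity. In all the examples below, $L=\frac12|\dot q|^2$ and the equations \eqref{eq:scheme} are triangular. For compact $\Omega$, discrete minimizers therefore exist and form bounded sequences. We shall use twice that, if $u_h\to\bar u$ in $L^1$ on an interval where $\bar u$ is constant, then for each small $h$ the interval contains two consecutive steps on which $\max_i|U_i^k-\bar u|=o(1)$.

\subsection{Necessity of nonresonance}
Suppose that (N) fails. For $a\in[0,1)$, consider
\begin{equation}\label{eq:ex1}
\min\ \frac12\int_0^2p^2\dt\,,\qquad\dot q=p\,,\quad\dot p=u\in[-1,1]\,,\quad(q^0,p^0)=(0,a)\,.
\end{equation}
The optimal control is $-1$ on $(0,a)$ and $0$ on $(a,2)$. Here $\sigma=\frac12\max(a-t,0)^2$ and $R=1$, so both arcs are regular. We take $N$ even. The discrete cost is $\frac h2\sum_{k,i}b_i(P_i^k)^2$, with
\[ P^k=p_ke+h\bar AU^k\,,\qquad p_{k+1}=p_k+h\,b\cdot U^k\,. \]

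\emph{Case 1: both determinants in {\rm(N)} vanish.} Take $a=0$. Choose nonzero vectors $W,W'$ with $\bar AW=0$ and $\bar AW'=(b\cdot W')e$. If $b\cdot W=0$ or $b\cdot W'=0$, use that vector as the control on two consecutive steps. Otherwise, normalize so that $b\cdot W=b\cdot W'=1$, and use $W$ followed by $-W'$. In either case, starting from $p=0$, all stage momenta vanish and $p$ returns to $0$. Scale this pattern into $\Omega$ and repeat it. This gives global minimizers whose $L^1$ norm is a positive constant.

\emph{Case 2: $\bar A$ is invertible.} Put $W=\bar A^{-1}e$, so that $1-b\cdot W=\pm1$, and put $\epsilon=1/\max_i|W_i|$. The discrete cost is strictly convex in the controls. Hence the minimizer is unique and depends continuously on $a$. If it satisfies $p_k=\epsilon h$ at some node $t_k\leq1$, then it continues with $U^j=-(p_j/h)W$ and $p_{j+1}=\pm p_j$, because this continuation is feasible and has zero cost. In that case
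\begin{equation}\label{eq:ring}
\int_1^2|u_h|\dt=\epsilon_0:=\epsilon\sum_ib_i|W_i|>0\,.
\end{equation}

Suppose that $u_h\to\bar u$ in $L^1$ for every $a\in(0,1)$. By Baire's theorem, there are an interval $[a_1,a_2]\subset(0,1)$ with $a_1<a_2$, and an integer $N_0$, such that $\int_1^2|u_h|\leq\epsilon_0/2$ for all $a\in[a_1,a_2]$ and all even $N\geq N_0$. Fix $a_1<t'<t''<a_2$.

For $a=a_1$, choose two consecutive steps $k,k+1$ in $[t',t'']$ on which the controls are $o(1)$. On these steps the bounds are inactive, and the stage momenta equal $p_k+o(h)$. The variation $\delta U^k=e$, $\delta U^{k+1}=-e$ changes $P^k$ by $h\bar c$ and $P^{k+1}$ by $h(e-\bar c)$, and leaves all later momenta unchanged. Stationarity of the cost thus gives $p_k=o(h)$.

For $a=a_2$ and the same index $k$, we have $p_k\geq a_2-t''>\epsilon h$ when $h$ is small. By continuity, $p_k=\epsilon h$ for some $a\in[a_1,a_2]$. For this $a$, \eqref{eq:ring} gives a contradiction. So the method does not recover singular controls.

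\begin{remark}
The sG methods of \cite{COT}, with one control per stage, also fail on \eqref{eq:ex1} with $a=0$. In the notation of that paper, take $Q_i^k=P_i^k=0$, $p_k=(-1)^k\epsilon h$ for $k\geq1$, and $U_i^k=(\beta^ip_{k+1}-\alpha^ip_k)/(hb_i)$. For small $\epsilon>0$ this is a feasible point of zero cost, and $|b\cdot U^k|=2\epsilon$ for $k\geq1$.
\end{remark}

\subsection{Necessity of the variational condition}\label{sec:necV}
Suppose that (N) holds and $\Gamma\neq0$. Identify $\bbR^2$ with $\bbC$, with inner product $\langle v,v'\rangle=\operatorname{Re}(\bar vv')$. For $\kappa\in\bbC$, consider a particle with $q=(w,q_3)$ and $p=(v,p_3)$ in $\bbC\times\bbR$, which starts at rest at the origin and obeys
\begin{equation}\label{eq:ex2}
\dot q=p\,,\qquad\dot v=u\,,\qquad\dot p_3=\langle u,\kappa w\rangle+\langle v,\kappa v\rangle\,,\qquad t\in[0,1]\,.
\end{equation}
Whatever the control, $\mu=p_3-\langle v,\kappa w\rangle$ is conserved, hence zero. Denote stage values by a hat. For the discrete system, Lemma~\ref{lem:bil} gives
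\begin{equation}\label{eq:mu}
\mu_{k+1}-\mu_k=h^2\sum_{i,j}\gamma_{ij}\langle U_i^k,\kappa\hat v_j^k\rangle\,.
\end{equation}

The matrix $\hat A=\bar A-\frac12eb^T$ has determinant $\frac12(\det\bar A+\det(\bar A-eb^T))$, which is nonzero by (N). So $\Gamma\hat A\neq0$, and there is $W\in\bbC^s$ with $\vartheta=W^*\Gamma\hat AW\neq0$. Put
\[ y=-\tfrac12\,b\cdot W\,,\qquad K_0=\tfrac12\sum_ib_i|(\hat AW)_i|^2\,,\qquad K_2=K_0+|y|^2+1\,,\qquad\kappa=-K_2/\vartheta\,. \]
For $a>0$, define a test control by $hU^0=-aye$ and $hU^k=(-1)^kaW$ for $k\geq1$. For $k\geq1$ it yields
\[ v_k=(-1)^kay\,,\qquad\hat v^k=(-1)^ka\hat AW\,,\qquad\mu_{k+1}-\mu_k=-K_2a^2h\,. \]
The first step contributes $O(a^2h)$ to $\mu$ and to the running costs below.

\emph{Singular arc.} Let $\Omega=[-1,1]^2$, $C=\frac12|v|^2$, $\ell=0$ and $\Phi=\mu$. Then $J=\frac12\int|v|^2$, and the unique optimal control is $\bar u=0$. Its costate is $\nabla\mu$, so $\sigma=0$, and \eqref{eq:R} gives $R=\mathrm{Id}$. Thus $(0,1)$ is a regular singular arc.

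Take $a=\epsilon h$, with $\epsilon$ so small that the test control lies in $\Omega$. Its cost is $(K_0-K_2+O(h))a^2$, so $J_h^*\leq-\epsilon^2h^2/2$ for small $h$. On the other hand, \eqref{eq:mu} and Young's inequality give, for every discrete control,
\[ J_h=\sum_k\Big(\frac h2\sum_ib_i|\hat v_i^k|^2+h^2\sum_{i,j}\gamma_{ij}\langle U_i^k,\kappa\hat v_j^k\rangle\Big)\geq-Kh^2\|u_h\|_{L^2}^2\,. \]
So every global minimizer has $\|u_h\|_{L^2}^2\geq\epsilon^2/(2K)$. Since $\Omega$ is bounded, $u_h$ does not tend to $0$ in $L^1$.

\emph{Unbounded forces.} Let $\Omega=\bbR^2$, $C=\frac12|p|^2$, $\ell=0$ and $\Phi=|p|^2+\sin\mu$. Then (H1)--(H3) hold and $J^*=0$. Use the test control with $a$ fixed. The increments of $w_k$ are $O(h)$ and alternate in sign, so $w_k$ and $\hat w_i^k$ are $O(h)$. Consequently, the nodal and stage values of $p_3$ equal $-K_2a^2t_k+O(h)$. As $h\to0$,
\[ J_h\to K_0a^2+\tfrac16K_2^2a^4+|y|^2a^2+K_2^2a^4-\sin(K_2a^2)=-a^2+O(a^4)\,. \]
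This is negative for small $a$, which proves part (2) of Theorem~\ref{thm:main}.

\subsection{Necessity of the stage conditions}
Let the method recover singular controls. We now know that it satisfies (V) and (N). Consider $\dot q=p$, $\dot p=(u,0)$ in the plane, with $\Omega=[-1,1]$, $T=1$, $q^0=0$ and $p^0=(0,1)$. Denote the components of $q$ and $p$ by $q_{(1)},q_{(2)}$ and $p_{(1)},p_{(2)}$, so that $q_{(2)}=t$. We use two costs:
\begin{align*}
\text{(i)}\quad&C=\tfrac12\big(p_{(1)}-\tfrac12q_{(2)}\big)^2\,,&\ell&=0\,,&\Phi&=0\,;\\
\text{(ii)}\quad&C=\tfrac12p_{(1)}^2+p_{(1)}q_{(2)}\,,&\ell&=\tfrac12q_{(2)}^2\,,&\Phi&=-\tfrac12p_{(1)}q_{(2)}^2\,.
\end{align*}
In (i) the optimal control is $\frac12$. In (ii) we have $J=\frac12\int p_{(1)}^2$, and the optimal control is $0$. In both, $(0,1)$ is a regular singular arc with $R=1$. Along it, $(n_1,n_2)=(0,-\frac12)$ in (i) and $(n_1,n_2)=(1,0)$ in (ii). Thus $d=(d_1,\dots,d_s)^T$ and $d_0$ are constant along the arc.

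For the discrete minimizers, choose two consecutive steps $k,k+1$ in $[\frac13,\frac23]$ on which $V=o(1)$. There the controls are interior, so $S=0$. By Proposition~\ref{prop:compact} and Lemma~\ref{lem:step},
\[ x_je+y_jc+d=o(1)\quad(j=k,k+1)\,,\qquad x_{k+1}-x_k=y_k+d_0+o(1)\,,\qquad y_{k+1}-y_k=o(1)\,. \]
Subtracting the first two relations gives $x_{k+1}-x_k=o(1)$, and hence $y_k=-d_0+o(1)$. So $d-d_0c$ is a limit of multiples of $e$, and is itself a multiple of $e$.

For the cost (ii), this is the second condition in (S). For the cost (i), it says that $W=\bar c-c-(b\cdot(\bar c-c))e$ satisfies $AW=\alpha e$ for some $\alpha$. Also $b\cdot W=0$. By \eqref{eq:dets}, condition (N) holds with $A$ in place of $\bar A$. Lemma~\ref{lem:nonres}, applied to $A$ with $y=-\alpha$ and $\dot Y=W$, then gives $W=0$. This is the first condition in (S), and the proof of Theorem~\ref{thm:main} is complete.\qed

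\section{Conclusions}\label{sec:concl}

When the cost is not coercive in the control, the variational structure of the integrator can decide whether a direct method converges at all. Among partitioned Runge-Kutta methods with positive weights and one control per stage, only variational ones recover the singular controls of mechanical systems. Among nonresonant ones, only they give the right optimal values for all the problems with unbounded forces considered here. The choice of nodes matters as well. The Gauss nodes give the highest classical order but are resonant, whereas the Radau nodes, at the price of one order, satisfy all the conditions.

Several questions are not settled here. Singular arcs of higher order and state constraints are outside our hypotheses. Global error rates will require an analysis of the junctions and a second order condition such as that of \cite{ABDL}. We have not determined which resonant methods give convergent optimal values under (H1)--(H3). Finally, the negative results concern independent stage controls. They do not apply to schemes in which several stages share a control, and it would be useful to extend the criterion to these.

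\end{document}
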